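\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\usepackage{mathrsfs}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\dip}{dip}
\newcommand{\lb}{{[}}
\newcommand{\rb}{{]}}

\begin{document}

\title[Learnability in the limit for compositional metrics]{Language learnability in the limit for compositional metrics: a Dyck obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alves (2021) characterized the metrics in which a family containing all finite languages is learnable in the limit, and argued that such metrics count words and disregard structure. We ask how much structure they can in fact respect. Call a metric compositional if union and concatenation do not increase distances, and say that it guards a language $K$ if every language close enough to $K$ is contained in $K$. We characterize the languages guarded by a compositional metric in which all languages are learnable. For well-matched visibly pushdown languages there is a single obstruction, modelled on the Dyck language and recognizable in polynomial time. Derivation trees of context-free grammars, with arities displayed, always avoid it. One metric, computable from context-free grammars, guards every language of this class that avoids the obstruction. In contrast, every compositional metric computable from context-sensitive grammars is equivalent to a weighted count of words.
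\end{abstract}
\maketitle

\section{Introduction}

Gold (1967, \cite{gold}) showed that no learner identifies all finite languages together with an infinite one from positive data, and Angluin (1980, \cite{angluin}) determined which indexed families can be identified. Wharton (1974, \cite{wharton}) studied approximate identification, measuring error by a weighted count of misclassified words. Alves (2021, \cite{alves}), building on Blum and Blum (1975, \cite{blum}) and Niyogi (2006, \cite{niyogi}), allowed an arbitrary metric. He proved that a family containing the finite languages is learnable precisely when its increasing sequences converge to their unions, whenever these belong to the family. He concluded that the metrics which escape Gold's theorem can be seen as counting metrics, of no relevance to language structure.

Here we ask how far that conclusion is forced. We require of a metric that it respect the two operations from which grammars are built, union and concatenation. We then ask for which languages $K$ closeness to $K$ can guarantee that a hypothesis contains no ungrammatical word, however long. Such a $K$ will be called \emph{guardable} if this can be arranged while all languages remain learnable. Eventual grammaticality is also the goal of Kleinberg and Mullainathan (2024, \cite{km}). They obtain it from a particular learner, whereas we want the metric to impose it on every learner that converges.

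Theorem \ref{general} reduces the question to a chain condition. It follows that a language and its complement are both guardable only when they are regular, although some languages that are not even context-free are guardable. Our main result, Theorem \ref{main}, settles the question for structural descriptions, that is, for regular sets of trees written with brackets. Such a language is guardable if and only if it avoids one pattern, and if and only if each context leaves boundedly many depths at which an inserted word can attach. This can be tested in polynomial time. When the pattern occurs, guarding is incompatible with learning even the finite languages and one linear language. Finally, Theorems \ref{cf} and \ref{cs} show that, for computable compositional metrics, the counting thesis fails on context-free grammars and holds on context-sensitive ones.

Several ingredients come from elsewhere. The sets of contexts we use form the syntactic concept lattice of Clark \cite{clark}. Finite kernels are a tool of distributional learning (see Yoshinaka \cite{yoshinaka}), where they are required of the nonterminals of one grammar. We require them of every language, which is the analogue for words and contexts of an equation in the sense of Pillay and Srour \cite{ps}. Chain conditions are familiar in learning from text, for instance from Stephan and Ventsov \cite{sv}. Kuriyama \cite{kuriyama} showed that the Dyck language lies outside a related class, defined by substitutability up to a finite semigroup. The automaton pattern in our main proof adapts the criterion of Weber and Seidl \cite{ws} for unbounded ambiguity. We know of no earlier treatment of the metric question, nor of the chain condition for visibly pushdown languages.

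\section{Learnability in the limit and compositional metrics}

Fix a finite alphabet $A$. A language is any subset of $A^*$, the empty word is $\lambda$, and $\mathcal F$ is the family of finite languages. The domain of a metric is always a class of languages that contains $\mathcal F$, contains the languages to be learned or guarded, and is closed under union and concatenation.

\begin{definition}
A \emph{data set} is a nonempty finite sequence of words. A \emph{text} for $L$ is an infinite sequence $t$ with range $L$, and $t_k$ is the data set of its first $k$ terms. A \emph{learner} maps data sets to languages in the domain of a metric $d$. A family $\mathscr C$ is \emph{learnable in} $d$ if some learner $\mathcal A$ satisfies $d(\mathcal A(t_k),L)\to0$ for every $L\in\mathscr C$ and every text $t$ for $L$.
\end{definition}

Our negative results hold for arbitrary learners. The positive ones use only the effective learner of \cite{alves}, which returns the range of its data set. We need the following form of \cite[Theorem 3.2]{alves}. We repeat the argument because our languages need not be recursively enumerable.

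\begin{theorem}[Alves, 2021; after Blum and Blum, and Niyogi]\label{locking}
Let $\mathscr C$ be learnable in $d$, let $L\in\mathscr C$ and let $\varepsilon>0$. There is a finite $F\subseteq L$ such that $d(M,L)\le\varepsilon$ for every $M\in\mathscr C$ with $F\subseteq M\subseteq L$.
\end{theorem}

\begin{proof}
We may assume $L\neq\emptyset$. There is a data set $s$ drawn from $L$ all of whose extensions by words of $L$ receive hypotheses within $\varepsilon$ of $L$. Otherwise, alternating bad extensions with an enumeration of $L$ would give a text on which the learner fails. Let $F$ be the range of $s$. On a text for $M$ beginning with $s$, the hypotheses eventually stay within $\varepsilon$ of $L$, and they converge to $M$.
\end{proof}

The two properties that concern us are the following.

\begin{definition}
A metric $d$ is \emph{compositional} if, for all $L,M,N$ in its domain,
\[
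\max\{d(L\cup N,M\cup N),\ d(NL,NM),\ d(LN,MN)\}\le d(L,M).
\]
It \emph{guards} $K$ if there is $\eta>0$ such that $d(M,K)<\eta$ implies $M\subseteq K$. A language is \emph{guardable} if it is guarded by a compositional metric in which the family of all languages is learnable.
\end{definition}

\begin{remark}\label{counting}
The zero-one metric is compositional and guards every language, but Gold's theorem applies to it. At the other extreme, let $d_0(L,M)=2^{-n}$ for $L\ne M$, where $n$ is the length of a shortest word in $L\mathbin{\triangle}M$. This metric is uniformly equivalent to the weighted count $\sum_{w\in L\triangle M}\pi(w)$, for any positive summable weights $\pi$. It is compositional and makes all languages learnable, but it guards only the cofinite ones.
\end{remark}

\begin{definition}
A \emph{context} is a pair of words. For languages $K$ and $L$, put
\[
\Con_K(L)=\{(u,v):uLv\subseteq K\}.
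\]
A \emph{$K$-kernel} of $L$ is a subset $F\subseteq L$ with $\Con_K(F)=\Con_K(L)$.
\end{definition}

If the sets $\Con_K(\{w\})$, $w\in L$, take finitely many values, then one representative for each value gives a finite $K$-kernel. This always happens when $K$ is regular.

To speak of structural descriptions, divide $A$ into \emph{opening}, \emph{closing} and \emph{neutral} letters, with at least one of each of the first two kinds. The \emph{height} $h(w)$ is the number of opening letters of $w$ minus the number of closing letters, and
\[
\dip(w)=\max\{-h(w'):w'\text{ is a prefix of }w\}.
\]
A word is \emph{balanced} if its height and dip are both zero.

\begin{definition}
A \emph{visibly pushdown automaton} is a nondeterministic pushdown automaton that reads one letter per move. It pushes one symbol on an opening letter, pops one on a closing letter, and leaves the stack alone on a neutral letter. It inspects the stack only when popping. We start with an empty stack, forbid popping an empty stack, and accept by final state and empty stack. The languages so accepted will be called \emph{bracket languages}.
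\end{definition}

These are the well-matched visibly pushdown languages. All their words are balanced.

\begin{theorem}[Alur and Madhusudan, 2004, \cite{am}]\label{vpl}
Bracket languages over a given partitioned alphabet are effectively closed under intersection, and inclusion between them is decidable.
\end{theorem}

\section{Results: the languages a learnable metric can guard}

We begin with a criterion that applies to all languages.

\begin{theorem}\label{general}
Let $\mathscr C$ be a family containing $\mathcal F$, and let $\mathscr K$ be a countable family. There is a compositional metric in which $\mathscr C$ is learnable and which guards every member of $\mathscr K$ if and only if every $L\in\mathscr C$ has a finite $K$-kernel for every $K\in\mathscr K$. In particular, $K$ is guardable if and only if every language has a finite $K$-kernel.
\end{theorem}

\begin{proof}
Suppose that such a metric $d$ guards $K$ with constant $\eta$, and let $L\in\mathscr C$. Theorem \ref{locking} gives a finite $F\subseteq L$ with $d(F,L)<\eta$. If $uFv\subseteq K$, then
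\[
d(K,K\cup uLv)=d(K\cup uFv,K\cup uLv)\le d(F,L)<\eta,
\]
so $uLv\subseteq K$. Thus $F$ is a $K$-kernel.

Conversely, list the members of $\mathscr K$ and the regular languages as $K_1,K_2,\dots$. For $L\ne M$ define
\begin{equation}\label{metric}
d(L,M)=2^{-n},\qquad n=\min\{j:\Con_{K_j}(L)\ne\Con_{K_j}(M)\},
\end{equation}
and let $d(L,L)=0$. The minimum exists: if $w\in L\mathbin{\triangle}M$ and $K=A^*\setminus\{w\}$, then $(\lambda,\lambda)$ belongs to exactly one of $\Con_K(L)$ and $\Con_K(M)$. So $d$ is an ultrametric on all languages. It is compositional because
\begin{equation}\label{congruence}
\begin{aligned}
\Con_K(L\cup N)&=\Con_K(L)\cap\Con_K(N),\\
\Con_K(NL)&=\{(u,v):(uz,v)\in\Con_K(L)\text{ for all }z\in N\},
\end{aligned}
\end{equation}
and symmetrically for $LN$. If $d(M,K_n)<2^{-n}$, then $(\lambda,\lambda)\in\Con_{K_n}(M)$, so $d$ guards $K_n$. Finally, once a text for $L\in\mathscr C$ has shown finite kernels of $L$ for $K_1,\dots,K_n$, the range of the data stays within $2^{-n}$ of $L$.
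\end{proof}

\begin{example}\label{linear}
Let $K=\{w:\varphi(\mu(w))=0\}$, where $\mu$ is a morphism from $A^*$ to square matrices over a field and $\varphi$ is a linear form. That is, $K$ is the zero set of a rational series. Any $F\subseteq L$ for which $\mu(F)$ and $\mu(L)$ have the same linear span is a $K$-kernel, so $K$ is guardable. Standard examples are $\{a^nb^nc^n:n\ge0\}$ and the copy language $\{w\#w:w\in\{a,b\}^*\}$.
\end{example}

Restivo and Reutenauer \cite{rr} proved that two complementary zero sets of this kind are regular. The same holds for guardable languages.

\begin{corollary}
A language $K$ is regular if and only if both $K$ and $A^*\setminus K$ are guardable.
\end{corollary}

\begin{proof}
Regular languages are guardable by Theorem \ref{general}. Suppose that $K$ and its complement are guardable and that $K$ is not regular. By compactness, some sequence of pairwise distinct residuals $R_n=\{w:u_nw\in K\}$ converges pointwise to a language $L$. Take a finite $K$-kernel $F$ of $L$ and a finite $(A^*\setminus K)$-kernel $G$ of $A^*\setminus L$. For large $n$ we have $u_nF\subseteq K$ and $u_nG\subseteq A^*\setminus K$. Hence $R_n=L$ for all large $n$, a contradiction.
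\end{proof}

Two further notions enter the main theorem.

\begin{definition}
Let $K$ be a bracket language. If $uwv\in K$, we say that $w$ \emph{attaches} to $(u,v)$ at level $h(u)-\dip(w)$, and call this number a \emph{level} of $(u,v)$. It is the number of matching pairs of brackets in $uwv$ that open in $u$ and close in $v$.

We say that $K$ contains a \emph{Dyck pattern} if there are words $u,p,b,x,m,y,c,q,v$ with $h(x)<0$ such that
\begin{equation}\label{pattern}
u\,p^n\,b\,x^i\,m\,y^i\,c\,q^n\,v\in K\qquad\text{for all }0\le i\le n.
\end{equation}
\end{definition}

\begin{theorem}\label{main}
For a bracket language $K$, the following are equivalent.
\begin{enumerate}
\item[(i)] $K$ is guardable.
\item[(ii)] For each linear context-free language $L_\infty$, some compositional metric guards $K$ and makes $\mathcal F\cup\{L_\infty\}$ learnable.
\item[(iii)] $K$ contains no Dyck pattern.
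\item[(iv)] There is a number $B$ such that every context has at most $B$ levels.
\end{enumerate}
These conditions can be decided in polynomial time from a nondeterministic visibly pushdown automaton for $K$.
\end{theorem}

In particular, it makes no difference here whether we ask to learn the context-free languages, the recursively enumerable ones, or all languages.

For the proof, fix an automaton $\mathcal M$ for $K$. A \emph{variable} is a pair of states, and a \emph{start variable} is a pair consisting of an initial and a final state. Let $\mathcal M$ read each variable $(t,t')$ as a new neutral letter, whose only transition goes from $t$ to $t'$. For $\alpha=(s,s')$ and a word $\omega$ over the enlarged alphabet, write $\alpha\Rightarrow\omega$, and say that $\alpha$ \emph{derives} $\omega$, if $\omega$ leads from $s$ with empty stack to $s'$ with empty stack. A run on a balanced word neither inspects nor changes the stack it starts from. Hence, for balanced $\omega$,
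\begin{equation}\label{cut}
\alpha\Rightarrow\omega_1\omega\omega_2
\quad\text{if and only if}\quad
\alpha\Rightarrow\omega_1\beta\omega_2\text{ and }\beta\Rightarrow\omega\text{ for some variable }\beta.
\end{equation}
A variable $\beta$ is \emph{useful} if $\iota\Rightarrow u\beta v$ and $\beta\Rightarrow b$ for some start variable $\iota$ and some $u,b,v\in A^*$.

An \emph{opening unit} is an opening letter followed by a balanced word of $A^*$. A \emph{closing unit} is a balanced word of $A^*$ followed by a closing letter. Cutting at the unmatched brackets writes each word $w$ uniquely as $\dip(w)$ closing units, then a balanced word, then $\dip(w)+h(w)$ opening units.

\begin{lemma}\label{dips}
A language $L$ has no finite $K$-kernel if and only if $\dip$ is unbounded on $L$ and $\Con_K(F)\neq\emptyset$ for every finite $F\subseteq L$. In that case all words of $L$ have the same height.
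\end{lemma}

\begin{proof}
If $uwv\in K$, then $h(w)=-h(uv)$ and $\dip(w)\le h(u)$. Unbounded dips therefore give $\Con_K(L)=\emptyset$, which proves the ``if'' part.

Suppose that $L$ has no finite kernel. A subset without contexts is a kernel, so every finite subset has a context. In particular, all heights agree. By \eqref{cut}, $\Con_K(\{w\})$ is determined by the sequence of unmatched brackets of $w$ together with, for each balanced piece they delimit, the set of variables deriving that piece. If the dips were bounded, these data would take finitely many values on $L$, and there would be a finite kernel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
That (i) implies (ii) is immediate.

\emph{(ii) implies (iii).} Given \eqref{pattern}, let $L_\infty=\{bx^imy^ic:i\ge0\}$. This language is linear, and its dips are unbounded since $h(x)<0$. Each finite subset has the context $(up^n,q^nv)$ for large $n$. By Lemma \ref{dips} and Theorem \ref{general}, (ii) fails.

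\emph{(iv) implies (i).} If some language had no finite $K$-kernel, Lemma \ref{dips} would give $B+1$ words with distinct dips and a common context. They attach to it at distinct levels, contrary to (iv).

\emph{(iii) implies (iv).} We build an automaton $\mathcal N$ that reads a context from the outside inwards. Its letters, infinite in number, are the pairs $(p,q)$ of an opening unit and a closing unit. It has finitely many states: the \emph{upper} states are the useful variables, and the \emph{lower} states are the pairs of useful variables. Its transitions on $(p,q)$ are
\[
\begin{array}{ll}
\alpha\to\alpha' & \text{if }\alpha\Rightarrow p\alpha'q;\\[2pt]
\alpha\to(\beta,\gamma) & \text{if }\alpha\Rightarrow p\beta m\gamma q\text{ for some balanced }m\in A^*;\\[2pt]
(\beta,\gamma)\to(\beta',\gamma') & \text{if }\beta\Rightarrow p\beta'x\text{ and }\gamma\Rightarrow y\gamma'q\\
&\text{for some closing unit $x$ and opening unit $y$.}
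\end{array}
\]
A \emph{bridge} consists of an upper state $\alpha$, a lower state $\theta$, and one word that labels a path from $\alpha$ to $\alpha$, a path from $\alpha$ to $\theta$, and a path from $\theta$ to $\theta$. We show that a bridge gives a Dyck pattern, and that the failure of (iv) gives a bridge.

Suppose that $\alpha$, $\theta=(\beta,\gamma)$ and the word $(p_1,q_1)\cdots(p_j,q_j)$ form a bridge. Then $j\ge1$. Put $p=p_1\cdots p_j$ and $q=q_j\cdots q_1$. Composing the transitions along the three paths by means of \eqref{cut}, we obtain words $m,x,y\in A^*$ with
\[
\alpha\Rightarrow p\alpha q,\qquad
\alpha\Rightarrow p\beta m\gamma q,\qquad
\beta\Rightarrow p\beta x,\qquad
\gamma\Rightarrow y\gamma q.
\]
Here $m$ includes the units contributed by the lower part of the second path, so it need not be balanced. The word $x$ is a product of $j$ closing units, so $h(x)=-j<0$. By usefulness, choose a start variable $\iota$ and words with $\iota\Rightarrow u\alpha v$, $\beta\Rightarrow b$ and $\gamma\Rightarrow c$. Apply the first displayed relation $n-i$ times, the second once, and each of the last two $i$ times. This gives
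\[
(up)\,p^n\,b\,x^i\,m\,y^i\,c\,q^n\,(qv)\in K\qquad(0\le i\le n),
\]
which is a Dyck pattern.

Now let $(u,v)$ be a context that has a level, and put $H=h(u)$, $H'=-h(v)$ and $J=\min(H,H')$. Write
\[
u=u_0u_1\cdots u_H,\qquad v=v_{H'}\cdots v_1v_0,
\]
where $u_0,v_0$ are balanced, the other $u_k$ are opening units and the other $v_k$ are closing units. Let $z=(u_1,v_1)\cdots(u_J,v_J)$. A word attaching at level $\ell$ has the form
\[
w=x_H\cdots x_{\ell+1}\,m\,y_{\ell+1}\cdots y_{H'},
\]
where $\ell\le J$, the $x_k$ are closing units, $m$ is balanced and the $y_k$ are opening units. The word $uwv$ then has the balanced factors
\begin{align*}
W_k&=u_{k+1}\cdots u_H\,w\,v_{H'}\cdots v_{k+1} &&(0\le k\le\ell),\\
X_k&=u_{k+1}\cdots u_H\,x_H\cdots x_{k+1} &&(\ell\le k\le H),\\
Y_k&=y_{k+1}\cdots y_{H'}\,v_{H'}\cdots v_{k+1} &&(\ell\le k\le H'),
\end{align*}
which satisfy
\begin{equation}\label{factors}
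W_{k-1}=u_kW_kv_k,\quad W_\ell=X_\ell mY_\ell,\quad X_{k-1}=u_kX_kx_k,\quad Y_{k-1}=y_kY_kv_k.
\end{equation}
Fix an accepting run on $uwv$. Let $\alpha_k,\beta_k,\gamma_k$ be the pairs of states at the two ends of $W_k,X_k,Y_k$ respectively. These variables are useful. If $\ell\ge1$, then \eqref{factors} shows that
\[
\alpha_0,\ \dots,\ \alpha_{\ell-1},\ (\beta_\ell,\gamma_\ell),\ \dots,\ (\beta_J,\gamma_J)
\]
is a path of $\mathcal N$ labelled $z$. Thus every positive level $\ell$ gives a path on the same word $z$ that is in upper states before time $\ell$ and in lower states from time $\ell$ on.

Let $\mathcal N$ have $N$ states. Colour each pair $k<k'$ of positive levels by the set of pairs of states joined by a path labelled $(u_{k+1},v_{k+1})\cdots(u_{k'},v_{k'})$. There are at most $2^{N^2}$ colours, whatever the context. If (iv) fails, Ramsey's theorem gives a context with positive levels $k_0<\dots<k_{2N+1}$ all of whose pairs have one colour $E$. Consider the path belonging to the level $k_{N+1}$. It repeats an upper state $\alpha$ among the times $k_0,\dots,k_N$, and a lower state $\theta$ among the times $k_{N+1},\dots,k_{2N+1}$. Hence $E$ contains $(\alpha,\alpha)$, $(\alpha,\theta)$ and $(\theta,\theta)$. The part of $z$ between times $k_0$ and $k_1$ therefore gives a bridge. This completes the equivalences, and shows that $K$ is guardable exactly when there is no bridge.

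\emph{The algorithm.} Form the directed graph on triples of states of $\mathcal N$, with an edge whenever a single letter labels transitions in all three coordinates. A bridge exists exactly when $(\alpha,\theta,\theta)$ is reachable from $(\alpha,\alpha,\theta)$ for some upper $\alpha$ and lower $\theta$. The graph has polynomial size, so it suffices to compute it in polynomial time.

Usefulness is decided by emptiness tests for pushdown automata, which take polynomial time. For the edges, write a letter of $\mathcal N$ as $(ab,b'a')$ with $b,b'$ balanced. To witness a transition of $\mathcal N$ on this letter, choose the at most four transitions of $\mathcal M$ that read the unmatched brackets of the units involved, with matching states and stack symbols. What remains is that one specified variable derive $b$, that one derive $b'$, and that at most two others each derive some word of $A^*$. For three transitions of $\mathcal N$ there are polynomially many such choices with common $a,a'$. For each choice we must test whether three given variables derive a common word, once for $b$ and once for $b'$. This is an emptiness test for the product of three copies of $\mathcal M$. The product is a visibly pushdown automaton of polynomial size, since the three stacks move in step.
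\end{proof}

\begin{remark}
One cannot replace ``linear'' by ``regular'' in (ii). If all words of a regular language $L$ have the same height, then in a trim finite automaton for $L$ the height of a prefix is determined by the state reached, so the dips are bounded. By Lemma \ref{dips} and Theorem \ref{general}, one compositional metric guards \emph{all} bracket languages and makes the regular languages learnable.
\end{remark}

Every balanced word $b$ is uniquely a product of \emph{constituents}: neutral letters, and words enclosed by a matching pair of brackets. Write $\|b\|$ for their number. Call a bracket language \emph{ranked} if each opening letter $a$ has an arity $r(a)$ such that $\|b\|=r(a)$ whenever $aba'$ is a factor of one of its words, with $b$ balanced and $a'$ closing.

\begin{corollary}\label{ranked}
Every ranked bracket language is guardable.
\end{corollary}

\begin{proof}
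We show that (iv) holds with $B=2$. Suppose that a context has levels $1\le\ell<\ell'$. In the notation of the main proof, write $u_\ell=ab$ and $v_\ell=b'a'$. For a word attaching at $\ell'$, the factor $W_\ell=u_{\ell+1}W_{\ell+1}v_{\ell+1}$ is one constituent, so $r(a)=\|b\|+1+\|b'\|$. For a word attaching at $\ell$, we have $W_\ell=X_\ell mY_\ell$, and both $X_\ell$ and $Y_\ell$ are nonempty because $\ell<\ell'\le J$. So $r(a)\ge\|b\|+2+\|b'\|$, a contradiction.
\end{proof}

\begin{example}
In any context-free grammar, treat the terminals as neutral and replace each rule $V\to\omega$ by $V\to\lb_{|\omega|}\,\omega\,\rb$, using one opening letter for each length. The resulting language of derivation trees is a ranked bracket language, hence guardable. For a grammar in Chomsky normal form one pair of brackets suffices, if only the binary rules are bracketed.

The Dyck language $D$ of all balanced words over $\{\lb,\rb\}$ is not guardable, since it contains $\lb^n\,\rb^i\,\lb^i\,\rb^n$ for $i\le n$. Explicitly, put $F_n=\{\rb^i\,\lb^i:i\le n\}$. In every compositional metric in which the linear languages are learnable,
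\[
d\bigl(D,\ D\cup\{\lb^n\,\rb^{n+1}\,\lb^{n+1}\,\rb^n\}\bigr)\le d(F_n,F_{n+1})\longrightarrow0.
\]

A single rule can make the difference. The language of $S\to\lb SS\rb\mid c$ is guardable. After adding the unary rule $S\to\lb S\rb$ it is not, for it then contains $\lb^{n+1}\,c\,\rb^i\,\lb^i\,c\,\rb^{n+1}$ for all $i\le n$.
\end{example}

Since guardability is decidable, all the positive cases can be combined into one effective metric. The iteration in the next proof is in the spirit of the test of Berstel and Boasson \cite{bb} for inclusion in a Dyck language.

\begin{theorem}\label{cf}
There is a compositional metric $d_*$ in which all languages are learnable, which guards every regular language and every guardable bracket language over $A$, and for which $d_*(L,M)$ can be computed to any precision from context-free grammars for $L$ and $M$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} we can effectively list automata for all the languages to be guarded. Define $d_*$ by \eqref{metric} from this list. It suffices to decide whether $\Con_K(L)=\Con_K(M)$, given $K$ in the list and the two grammars.

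First let $L$ and $M$ be explicitly given finite sets. For regular $K$ this is a computation in its syntactic monoid. Let $K$ be a bracket language. Only the empty language has every context, so assume that $L$ and $M$ are nonempty, with all words of length at most $r$. Take a new opening letter $e$, closing letter $\bar e$ and neutral letter $\#$. Encode each context with $|h(uv)|\le r$ by
\[
e^r\,u\,\bar e^{\,r}\,\#\,e^{\,r-h(uv)}\,v\,\bar e^{\,r}.
\]
For $|w|\le r$, the codes of the contexts of $w$ form a bracket language, accepted as follows. The automaton pushes $r$ dummy symbols, which the simulated $\mathcal M$ may never pop, and runs $\mathcal M$ on $u$. In the middle block it pops $r$ symbols into its finite control, runs $\mathcal M$ on $w$ there, and pushes the resulting $r+h(w)$ symbols. It then runs $\mathcal M$ on $v$, checks for a final state, and pops the dummies. The codes of $\Con_K(L)$ and of $\Con_K(M)$ are finite intersections of such languages, so Theorem \ref{vpl} decides their equality.

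It remains to compute a finite $K$-kernel from a grammar. For each nonterminal $V$, let $F_V^j$ be the finite set of words with a derivation tree from $V$ of height at most $j$. The language $\bigcup_jF_V^j$ has a finite kernel, so for some $j$ we have $\Con_K(F_V^{j+1})=\Con_K(F_V^j)$ for all $V$. The previous paragraph lets us find such a $j$. Each stage is obtained from the preceding one by the same unions and concatenations, so by \eqref{congruence} the equalities persist at all later stages. Hence $F_V^j$ is a $K$-kernel of the language of $V$.
\end{proof}

\begin{remark}
Let $\mathscr C$ consist of the regular languages and the guardable bracket languages. No metric in which $\mathscr C$ is learnable, compositional or not, is more demanding on $\mathscr C$ than $d_*$. Indeed, suppose that $M_n\to L$ in $d_*$, with all these languages in $\mathscr C$. For each finite $F\subseteq L$ we eventually have $F\subseteq M_n\subseteq L$; this is the kind of convergence studied by Kleinberg and Wei \cite{kw}. Theorem \ref{locking} then gives $M_n\to L$ in the other metric.
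\end{remark}

One step higher in the Chomsky hierarchy, an argument in the style of Rice's theorem leaves only the weighted count of Remark \ref{counting}.

\begin{theorem}\label{cs}
Let $d$ be a compositional metric on the context-sensitive languages that can be computed to any precision from context-sensitive grammars. Then $d$ is uniformly equivalent to $d_0$. In particular, it guards only cofinite languages.
\end{theorem}

\begin{proof}
Let $T_n$ be the set of words of length at least $n$, and let $\delta_n=d(\emptyset,T_n)$. From a Turing machine one can construct a context-sensitive grammar for the words $w$ such that the machine halts on empty input in fewer than $|w|$ steps. This language is some $T_n$ if the machine halts and is empty otherwise. Hence $\inf_n\delta_n=0$, or else halting would be decidable. For $n'\ge n$, taking the union with $T_{n'}$ gives $d(T_{n'},T_n)\le\delta_n$, so $\delta_{n'}\le2\delta_n$. Thus $\delta_n\to0$.

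If $L$ and $M$ agree on words shorter than $n$, both lie within $\delta_n$ of $L\cup T_n=M\cup T_n$, so $d(L,M)\le2\delta_n$. If they disagree on a word $w$, taking the union with $A^*\setminus\{w\}$ gives $d(L,M)\ge d(A^*,A^*\setminus\{w\})>0$. Since only finitely many words are shorter than $n$, the two metrics are uniformly equivalent.
\end{proof}

The decision procedure of Theorem \ref{main} cannot extend to arbitrary context-free $K$, by the usual argument of Greibach \cite{greibach}. Given a context-free $L\subseteq A^*$, let $K=L\#A^*\cup A^*\#D$, with $\#$ a new letter. If $L=A^*$, then $K$ is regular. If $z\in A^*\setminus L$, then $D=\{w:z\#w\in K\}$, so every $K$-kernel is a $D$-kernel and $K$ is not guardable. Deciding guardability would therefore decide universality. We do not know whether (i) and (ii) remain equivalent for all context-free $K$.

For models of acquisition, these results say that learnability alone does not make a metric blind to structure. A compositional metric in which every language is learnable can impose a fixed penalty on every violation of a binary phrase structure grammar, or of a copying dependency, at any length. Among bracket languages, it cannot do so exactly when the contexts leave unboundedly many choices for the depth at which a word attaches.

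\end{document}
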